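# How Far Fully Semimonotone and $\mathrm P_0$-Matrices Can Be from $\mathrm P_c$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If an $n\times n$ matrix is fully semimonotone, and in particular if it is a $\mathrm P_0$-matrix, its linear complementarity problem has a connected solution set for almost every $q\in\mathbb R^n$. We ask how badly connectedness can fail for the remaining $q$. We show that for $n\ge2$ there are at most $2^{n-2}$ connected components, and that every number from $0$ to $2^{n-2}$ occurs for a strictly triangular matrix. We also show that the solution set of a $\mathrm P_0$ problem of order $n$ can have nonzero reduced homology in degree $k$ if and only if $n\ge2k+3$. The bound on components does not extend to higher Betti numbers, which for large $n$ can exceed $2.1^n$ within $\mathrm P_0$.

## 1. INTRODUCTION

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(q,M)$ asks for a vector $z$ such that

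$$z\ge0,\qquad w:=Mz+q\ge0,\qquad z^{\mathsf T}w=0.$$

We write $\mathrm{FEA}(q,M)$ for the polyhedron defined by the inequalities and $\mathrm{SOL}(q,M)$ for the solution set. Cao and Ferris [4] introduced the class $\mathrm P_c$ of matrices for which $\mathrm{SOL}(q,M)$ is connected (possibly empty) for every $q$. We compare it with the classes

$$\mathrm P_0\subset \mathrm E_0^f\subset \mathrm E_0. \tag{1}$$

Here $\mathrm P_0$ consists of the matrices with nonnegative principal minors, and $\mathrm E_0$ of those with $\mathrm{SOL}(q,M)=\{0\}$ for all $q>0$. The class $\mathrm E_0^f$ of *fully semimonotone* matrices [6] consists of those whose principal pivot transforms all lie in $\mathrm E_0$.

Two results of [4] motivate this paper. The first is that a $\mathrm P_0$-matrix has a connected solution set for all $q$ outside a set of measure zero. The second is that $\mathrm P_0\subset\mathrm P_c\subset\mathrm E_0$ when $n=2$. These inclusions were conjectured there for all $n$. Jones and Gowda [11] proved that $\mathrm P_c\subset\mathrm E_0^f$, and that the solution set of a $\mathrm P_0$ problem is connected if it has a bounded component; see [8, 9] for nonlinear versions. The inclusion $\mathrm P_0\subset\mathrm P_c$ is false in general. To our knowledge the first counterexample is due to Stone and is reported in [11]. Later work, such as [14], gives further sufficient conditions for connectedness.

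We ask instead how disconnected the exceptional solution sets can be. A solution set is a union of $2^n$ convex pieces, so it has at most $2^n$ components, and within $\mathrm E_0$ the maximum is $2^n-1$. We know of no better bound in the literature for the two smaller classes in (1). Our principal result, proved in Section 2, is that for $n\ge2$

$$M\in\mathrm E_0^f\quad\Longrightarrow\quad \mathrm{SOL}(q,M)\text{ has at most }2^{n-2}\text{ components for every }q. \tag{2}$$

The hypothesis is the natural one, because $\mathrm E_0^f$ is exactly the class of matrices whose solution sets are connected for almost every $q$. The $2\times2$ inclusion $\mathrm P_0\subset\mathrm P_c$ is contained in the case $n=2$. In Section 3 we show that (2) is sharp for every $n\ge2$, already within $\mathrm P_0$, and we give a version for arbitrary matrices.

Section 4 extends the $2\times 2$ result in a second direction. With $\tilde H_k$ denoting reduced integral homology, we prove that

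$$M\in\mathrm P_0,\quad n\le 2k+2\quad\Longrightarrow\quad \tilde H_k(\mathrm{SOL}(q,M))=0\text{ for every }q, \tag{3}$$

and that this fails for every $n\ge2k+3$. Thus, within $\mathrm P_0$, disconnected solution sets first appear at order $3$, one-dimensional homology at order $5$, and so on. Finally, we show that for $k\ge1$ the $k$th Betti number of a $\mathrm P_0$ problem is not bounded by any constant multiple of $2^n$.

## 2. THE NUMBER OF COMPONENTS

Throughout, $w=Mz+q$ is regarded as an affine function of $z$, the unit vectors are $e_i$, and $e$ is the vector of ones. For $\alpha\subset\{1,\dots,n\}$ let

$$A_\alpha:=\{z\mid w_i=0\text{ for }i\in\alpha,\ z_i=0\text{ for }i\notin\alpha\}.$$

Then $\mathrm{SOL}(q,M)$ is the union of the polyhedra $A_\alpha\cap\mathrm{FEA}(q,M)$.

Let $B_\alpha$ be the complementary matrix whose $i$th column is $-Me_i$ for $i\in\alpha$ and $e_i$ otherwise. Points of $A_\alpha$ correspond to solutions of $B_\alpha x=q$, where $x_i=z_i$ for $i\in\alpha$ and $x_i=w_i$ otherwise. We call $\alpha$ *nonsingular* if $B_\alpha$ is nonsingular. In that case the principal pivot on $\alpha$ exchanges $z_i$ and $w_i$ for $i\in\alpha$, replaces $q$ by $B_\alpha^{-1}q$, and changes the solution set by an affine bijection [5].

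For a solution $z$ put

$$D(z):=\{i\mid z_i=w_i=0\}.$$

The point $z$ lies in $A_\alpha$ for exactly $2^{|D(z)|}$ sets $\alpha$. We call $z$ *regular* if $D(z)=\varnothing$ and the support of $z$ is nonsingular. Regular solutions correspond to nonsingular $\alpha$ with $B_\alpha^{-1}q>0$. They are isolated, and they persist under small changes of $q$.

The following description of $\mathrm E_0^f$ is essentially known [6, 11]. We include its short proof.

**THEOREM 1.** *The following conditions on $M$ are equivalent:*

1. $M\in\mathrm E_0^f$.
2. *For every $q$, a regular solution of $\mathrm{LCP}(q,M)$ is its only solution.*
3. $\mathrm{SOL}(q,M)$ *is connected for almost every $q$.*

*Proof.* 1 ⇒ 2: Pivoting on the support of a regular solution gives a problem with a matrix in $\mathrm E_0$ and a positive constant vector.

2 ⇒ 3: If some solution is not regular, then $q$ lies in the span of $n-1$ columns of some $B_\alpha$. Such $q$ form a set of measure zero.

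3 ⇒ 1: Condition 3 is invariant under principal pivots, so it suffices to show that it fails when $M\notin\mathrm E_0$. In that case there are a nonempty $\alpha$ and a vector $x>0$ with $M_{\alpha\alpha}x<0$. Take $\alpha$ minimal. Then $M_{\alpha\alpha}$ is nonsingular, since otherwise we could move $x$ along a null vector to the boundary of the orthant and obtain a smaller such set. Let $q_\alpha=-M_{\alpha\alpha}x$, and let the other entries of $q$ be large. Both $0$ and $(x,0)$ are regular solutions, so the solution set is disconnected throughout a neighborhood of $q$. ∎

The proof of (2) has two parts:

1. We distribute a total weight of at most $2^n$ among the components.
2. We show that every component of weight less than $4$ produces regular solutions of nearby problems.

Both parts hold for arbitrary $M$ and $q$. The first is a linear version of the inductive proof of Bézout's inequality; compare [10].

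For each $\alpha$, define affine subspaces $\mathbb R^n=F_0\supset F_1\supset\dots\supset F_n$, possibly empty, as follows. If the product $z_iw_i$ vanishes identically on $F_{i-1}$, we say that $i$ is *skipped* and put $F_i=F_{i-1}$. Otherwise put

$$F_i=\begin{cases}F_{i-1}\cap\{w_i=0\}&\text{if }i\in\alpha,\\ F_{i-1}\cap\{z_i=0\}&\text{if }i\notin\alpha.\end{cases}$$

We call $F(\alpha):=F_n$ the *flat* of $\alpha$. It contains $A_\alpha$, and all the products $z_iw_i$ vanish on it. The *weight* of a component $C$ of $\mathrm{SOL}(q,M)$ is

$$\omega(C):=\bigl|\{\alpha\mid F(\alpha)\cap C\ne\varnothing\}\bigr|.$$

**LEMMA 2.** *The weights have the following properties:*

1. $\sum_C\omega(C)\le2^n$.
2. $\omega(C)\ge2^{|D(z)|}$ *for every $z\in C$.*
3. $\omega(C)\ge\sum_F2^{\dim F}$, *where $F$ runs over the distinct flats that meet $C$.*

*Proof.* 1: The set $F(\alpha)\cap\mathrm{SOL}(q,M)$ equals $F(\alpha)\cap\mathrm{FEA}(q,M)$ and is therefore convex. So each $\alpha$ is counted for at most one component.

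2: This follows from $A_\alpha\subset F(\alpha)$.

3: Suppose $F(\alpha)\ne\varnothing$. If $i$ is not skipped, then neither $z_i$ nor $w_i$ vanishes identically on $F_{i-1}$, so the dimension drops by exactly one. Hence exactly $\dim F(\alpha)$ indices are skipped. Changing $\alpha$ at skipped indices changes none of the $F_i$. Each nonempty flat $F$ is therefore the flat of at least $2^{\dim F}$ sets. ∎

Call $C$ *light* if $\omega(C)\le3$. Fix a vector $d$ such that $B_\alpha^{-1}d$ has no zero entry for any nonsingular $\alpha$. This excludes only finitely many hyperplanes. A *branch* of $C$ is a pair $(\alpha,\sigma)$, with $\alpha$ nonsingular and $\sigma=\pm1$, such that the single point of $A_\alpha$ lies in $C$ and

$$B_\alpha^{-1}(q+\sigma\epsilon d)>0\quad\text{for all small }\epsilon>0.$$

A branch belongs to only one component. Distinct branches with the same sign $\sigma$ give distinct regular solutions of $\mathrm{LCP}(q+\sigma\epsilon d,M)$, because their supports differ.

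**LEMMA 3.** *A light component is a point, a segment, or a ray. It has at least two branches in the first two cases, and at least one in the third. Each of its extreme points lies in $A_\alpha$ for some nonsingular $\alpha$.*

*Proof.* Let $C$ be light. It is the union of the sets $F\cap\mathrm{FEA}(q,M)$ over the flats $F$ that meet it. By part 3 of Lemma 2, these flats are points, except for at most one line. Since $C$ is connected and lies in $\mathbb R^n_+$, it is a point, a segment, or a ray. By part 2 of Lemma 2, $|D(z)|\le1$ on $C$.

Let $z\in C\cap A_\alpha$. At most one entry of the corresponding solution $x\ge0$ of $B_\alpha x=q$ is zero. This has two consequences:

(a) If $\alpha$ is nonsingular, then $(\alpha,\sigma)$ is a branch for at least one sign $\sigma$, and for both signs if $D(z)=\varnothing$.

(b) If $\alpha$ is singular and $v\neq0$ is a null vector of $B_\alpha$, then, after replacing $v$ by $-v$ if necessary, $x+tv\ge0$ for small $t\ge0$. So $C\cap A_\alpha$ contains a segment of positive length.

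Suppose $C=\{z\}$. By (b), every $\alpha$ with $z\in A_\alpha$ is nonsingular. Either $D(z)=\varnothing$, or there are two such $\alpha$. In both cases (a) gives two branches.

Now suppose $C$ is a segment or a ray, spanning a line $L$, and let $z$ be an endpoint. Assume that every $\alpha$ with $z\in A_\alpha$ is singular. By (b), each of these $A_\alpha$ contains $L$. Any of the variables $z_i,w_i$ that vanishes at $z$ vanishes identically on one of these $A_\alpha$, and hence on $L$. The remaining variables are positive near $z$. Thus all points of $L$ near $z$ are solutions, which is impossible at an endpoint.

So each endpoint lies in some $A_\alpha$ with $\alpha$ nonsingular, and by (a) it gives a branch. Different endpoints give different $\alpha$. ∎

**THEOREM 4.** *Let $n\ge2$, and let $M\in\mathrm E_0^f$ be of order $n$. Then $\mathrm{SOL}(q,M)$ has at most $2^{n-2}$ connected components for every $q\in\mathbb R^n$.*

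*Proof.* Suppose first that some light component $C$ is a ray. We show that it is the only component. By Lemma 3, its endpoint lies in $A_\alpha$ for a nonsingular $\alpha$. The endpoint is not isolated, so it is not regular. Since $C$ is light, the endpoint therefore has exactly one index $i$ with $z_i=w_i=0$.

Pivot on $\alpha$, and keep the names $M$, $q$ and $C$ for the transformed objects. Now $M\in\mathrm E_0$, the endpoint is $0$, and

$$q_i=0,\qquad q_j>0\quad(j\ne i).$$

Solutions near $0$ have $z_j=0$ for $j\ne i$, so $C=\{te_i\mid t\ge0\}$. Feasibility of the whole ray gives $Me_i\ge0$. Let $z$ be any solution, and put

$$\hat z:=z-z_ie_i,\qquad \hat q:=q+z_iMe_i+e_i>0.$$

Then $\hat z\ge0$, $\hat z_i=0$, and $M\hat z+\hat q=Mz+q+e_i$. Hence $\hat z$ solves $\mathrm{LCP}(\hat q,M)$. Since $M\in\mathrm E_0$, we get $\hat z=0$, that is, $z\in C$.

It remains to treat the case in which no light component is a ray. By Theorem 1, each of the problems $\mathrm{LCP}(q\pm\epsilon d,M)$ has at most one regular solution. So there are at most two branches altogether, and by Lemma 3 there is at most one light component. If there are $c\ge1$ components, Lemma 2 gives

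$$4(c-1)+1\le2^n.$$

Thus $c\le2^{n-2}+\tfrac34$, and the result follows because $2^{n-2}$ is an integer. ∎

## 3. COMPARISON OF THE MATRIX CLASSES

We first show that the bound of Theorem 4 cannot be lowered by passing from $\mathrm E_0^f$ to $\mathrm P_0$. A triangular matrix with nonnegative diagonal lies in $\mathrm P_0$, and such matrices suffice.

**THEOREM 5.** *Let $n\ge2$, and let $c$ be an integer with $0\le c\le2^{n-2}$. There are a strictly lower triangular $n\times n$ matrix $M$ with entries in $\{0,1\}$ and a vector $q$ such that $\mathrm{SOL}(q,M)$ has exactly $c$ components.*

*Proof.* Put $m=n-1$, choose $J\subset\{1,\dots,m\}$, and define

$$w_i=z_1+\dots+z_{i-1}-(i-1)\quad(1\le i\le m),\qquad w_n=\sum_{j\in J}z_j-m.$$

In particular $w_1\equiv0$. For each set $\alpha=\{1=a_1<\dots<a_r\}\subset\{1,\dots,m\}$, let $R_\alpha\subset\mathbb R^m$ be the ray

$$z_{a_l}=a_{l+1}-a_l\quad(l<r),\qquad z_{a_r}\ge m-a_r,\qquad z_j=0\quad(j\notin\alpha).$$

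Every point of $R_\alpha$ satisfies the first $m$ complementarity conditions. Conversely, suppose $(z_1,\dots,z_m)$ satisfies them, and let $\alpha$ be its support together with the index $1$. The equations $w_a=0$ for $a\in\alpha$ and the inequality $w_m\ge0$ show that it lies on $R_\alpha$.

Now impose $w_n\ge0$. The fixed coordinates of $R_\alpha$ sum to $a_r-1<m$. If $a_r\notin J$, no point of $R_\alpha$ remains. If $a_r\in J$, a closed subray remains, and $w_n$ vanishes exactly at its endpoint. On this subray $z_{a_r}\ge m-a_r+1>0$, so its points have support exactly $\alpha$. The subrays are therefore pairwise disjoint.

The solution set consists of these subrays, each with a ray in the direction $e_n$ attached at its endpoint. So the number of components is the number of sets $\alpha$ with $\max\alpha\in J$. The numbers of sets $\alpha$ with maximum $1,2,3,\dots,m$ are

$$1,\ 1,\ 2,\ 4,\ \dots,\ 2^{m-2},$$

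respectively (for $m=1$ the list has only its first term). A suitable choice of $J$ gives any sum from $0$ to $2^{m-1}=2^{n-2}$. ∎

The smallest disconnected example in this family is

$$M=\begin{bmatrix}0&0&0\\1&0&0\\1&1&0\end{bmatrix},\qquad q=\begin{bmatrix}0\\-1\\-2\end{bmatrix}.$$

Its two components are

$$\{(t,0,0)\mid t\ge2\}\cup\{(2,0,t)\mid t\ge0\}\quad\text{and}\quad\{(1,t,0)\mid t\ge1\}\cup\{(1,1,t)\mid t\ge0\}.$$

Theorem 4 does not extend to $\mathrm E_0$. The matrix $M=2ee^{\mathsf T}-I$ is nonnegative, and hence in $\mathrm E_0$. For $q=-e$ it has a regular solution with each nonempty support $\alpha$, namely $z_i=1/(2|\alpha|-1)$ for $i\in\alpha$. The case $n=2$ appears in [4].

This gives $2^n-1$ components, which is the maximum in $\mathrm E_0$. Indeed, $2^n$ components would require the $2^n$ convex pieces to be nonempty and pairwise disjoint. Then $0$ would be a solution with $D(0)=\varnothing$, so $q>0$ and the solution would be unique.

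For arbitrary matrices, $2^{n-2}$ instead bounds how far the number of components can exceed the number of regular solutions of a suitable nearby problem.

**THEOREM 6.** *Let $M$ be any $n\times n$ matrix, and suppose $\mathrm{SOL}(q,M)$ has $c$ components. Then there are vectors $q'$ arbitrarily close to $q$ for which $\mathrm{LCP}(q',M)$ has at least $c-2^{n-2}$ regular solutions.*

*Proof.* Every component has weight at least $1$, and by part 3 of Lemma 2 a ray has weight at least $2$. Lemma 3 then shows that $4-\omega(C)$ is at most twice the number of branches of $C$, for every component $C$. Let $\nu_+$ and $\nu_-$ be the total numbers of branches of each sign. Summing over the components gives

$$4c-2^n\le2(\nu_++\nu_-).$$

So $\max\{\nu_+,\nu_-\}\ge c-2^{n-2}$, and we take $q'=q\pm\epsilon d$ accordingly. ∎

## 4. HOLES IN THE SOLUTION SET

We now turn to higher homology, and restrict attention to $\mathrm P_0$. The Mayer–Vietoris sequence is applied below only to finite unions of closed convex polyhedra, which can be triangulated compatibly. We take $\tilde H_k(\varnothing)=0$ for $k\ge0$.

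To prove (3), we enlarge a bounded part of the solution set to a contractible set. Each new piece is attached along a subspace of codimension two, which is too small to destroy a homology class of degree $k$.

A *chain* is a union $s_1\cup\dots\cup s_l$ of closed segments or rays in $\mathbb R^2$ in which consecutive members meet in one point and all other pairs are disjoint.

**LEMMA 7.** *Let $P\subset\mathbb R^n$ be a convex polyhedron of dimension at most $2k$, where $k\ge0$. Let $\pi_1,\dots,\pi_r:\mathbb R^n\to\mathbb R^2$ be affine, and let $\Gamma_1,\dots,\Gamma_r$ be chains. Then*

$$Z:=\{x\in P\mid\pi_i(x)\in\Gamma_i\text{ for }1\le i\le r\}$$

*satisfies $\tilde H_k(Z)=0$.*

*Proof.* We use induction on $r$, for all $k$ and $P$ together. If $r=0$ then $Z$ is convex, and if $k=0$ it has at most one point. Let $r,k\ge1$. For a convex polyhedron $I\subset\mathbb R^2$ put

$$Z(I):=\{x\in P\cap\pi_r^{-1}(I)\mid\pi_i(x)\in\Gamma_i\text{ for }i<r\}.$$

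By induction, $H_k(Z(I))=0$.

If $\pi_r(P)$ lies in a line, then that line meets $\Gamma_r$ in finitely many disjoint closed convex sets $I$. So $Z$ is the disjoint union of the corresponding closed sets $Z(I)$, and $H_k(Z)=0$.

Otherwise $\pi_r$ maps the affine hull of $P$ onto $\mathbb R^2$. Then $P\cap\pi_r^{-1}(v)$ has dimension at most $2k-2$ for each point $v$, so $\tilde H_{k-1}(Z(\{v\}))=0$ by induction. Write $\Gamma_r=s_1\cup\dots\cup s_l$. For $a\ge2$, the set $Z(s_a)$ meets $Z(s_1)\cup\dots\cup Z(s_{a-1})$ in a set of the form $Z(\{v\})$. Adding the sets $Z(s_a)$ one at a time, we obtain $H_k(Z)=0$ from the Mayer–Vietoris sequence. ∎

For $R>0$ consider the two chains

$$\Lambda:=(\{0\}\times\mathbb R_+)\cup([0,R]\times\{0\}),\qquad \Sigma:=\Lambda\cup(\{R\}\times\mathbb R_-).$$

The conditions $(z_i,w_i)\in\Lambda$ describe the solutions lying in the box $Q:=[0,R]^n$. The conditions $(z_i,w_i)\in\Sigma$ describe the solutions of the variational inequality on $Q$. Connectedness of the latter set for $M\in\mathrm P_0$ is an instance of weak univalence [9]. We need contractibility, which follows from an approximation argument of a kind that goes back to Aronszajn [1].

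**LEMMA 8.** *If $M\in\mathrm P_0$, then $Y:=\{z\mid(z_i,w_i)\in\Sigma\text{ for all }i\}$ is nonempty and contractible.*

*Proof.* For $a\in Q$ and $\epsilon>0$, consider the conditions

$$\bigl(z_i,\ w_i+\epsilon(z_i-a_i)\bigr)\in\Sigma\qquad(1\le i\le n).$$

They form a variational inequality on $Q$, which has a solution by Brouwer's theorem. The difference $u$ of two solutions satisfies $u_i((M+\epsilon I)u)_i\le0$ for all $i$. Since $M+\epsilon I$ has positive principal minors, this forces $u=0$ [5, Theorem 3.3.4].

Denote the solution by $f_\epsilon(a)$. The map $f_\epsilon:Q\to Q$ has a closed graph, so it is continuous, and it fixes every point of $Y$. If $\epsilon_l\to0$ and $a^l\in Q$, then every limit point of $f_{\epsilon_l}(a^l)$ lies in $Y$. Hence $Y\neq\varnothing$, and any neighborhood of $Y$ contains $f_\epsilon(Q)$ for small $\epsilon$.

As a finite union of polytopes, $Y$ admits a retraction $\rho$ from some neighborhood. For small $\epsilon$, the map $\rho\circ f_\epsilon$ retracts the convex set $Q$ onto $Y$. ∎

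**THEOREM 9.** *Let $k\ge0$.*

1. *If $M\in\mathrm P_0$ has order $n\le2k+2$, then $\tilde H_k(\mathrm{SOL}(q,M))=0$ for every $q$.*
2. *For every $n\ge2k+3$ there are a strictly lower triangular $n\times n$ matrix $M$ and a vector $q$ such that $\mathrm{SOL}(q,M)$ is homotopy equivalent to the sphere $S^k$.*

*Proof.* 1: Fix $R>0$, and for $0\le j\le n$ put

$$Y_j:=\{z\mid(z_i,w_i)\in\Sigma\text{ for }i\le j,\ (z_i,w_i)\in\Lambda\text{ for }i>j\}.$$

Thus $Y_0=\mathrm{SOL}(q,M)\cap Q$ and $Y_n=Y$. We claim that each map $\tilde H_k(Y_{j-1})\to\tilde H_k(Y_j)$ is injective.

Let $V_j:=\{z\in Y_j\mid z_j=R\}$. Then

$$Y_j=Y_{j-1}\cup V_j,\qquad Z_j:=Y_{j-1}\cap V_j=\{z\in Y_j\mid z_j=R,\ w_j=0\}.$$

If $w_j$ vanishes identically on the hyperplane $z_j=R$, then $Y_j=Y_{j-1}$. If $Z_j$ is empty, then $Y_{j-1}$ is a union of components of $Y_j$. The claim is clear in both cases.

In the remaining case, $\{z_j=R,\ w_j=0\}$ is an affine subspace of dimension $n-2\le2k$. Lemma 7 gives $\tilde H_k(Z_j)=0$, and the claim follows from the exact sequence

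$$\tilde H_k(Z_j)\to\tilde H_k(Y_{j-1})\oplus\tilde H_k(V_j)\to\tilde H_k(Y_j).$$

By the claim and Lemma 8, $\tilde H_k(Y_0)=0$ for every $R$. Every cycle in $\mathrm{SOL}(q,M)$ has compact support and so lies in $Y_0$ for large $R$. This proves part 1.

2: Take variables $a_0,b_0,\dots,a_k,b_k,\zeta$, in this order. Let the function complementary to $a_i$ be $0$, that complementary to $b_i$ be $a_i$, and that complementary to $\zeta$ be $\sum_i(a_i+b_i)-1$. The matrix is strictly lower triangular of order $2k+3$.

Every solution has $a_ib_i=0$, so the substitution $x_i=a_i-b_i$ identifies the solution set with

$$\bigl(\{\|x\|_1\ge1\}\times\{0\}\bigr)\cup\bigl(\{\|x\|_1=1\}\times\mathbb R_+\bigr)\subset\mathbb R^{k+1}\times\mathbb R.$$

This set deformation retracts onto the sphere $\{\|x\|_1=1\}\times\{0\}$. For larger $n$, add zero rows and columns with $q_i=1$. ∎

In particular, every component of the solution set of a $\mathrm P_0$ problem of order at most $4$ has the homology of a point.

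In view of Theorem 4, one might expect the Betti numbers $b_k:=\operatorname{rank}H_k$ of a $\mathrm P_0$ problem to be $O(2^n)$. We show that this is false for every $k\ge1$. The construction combines two known ideas. One is the real moment-angle manifold of a simple polytope [3]. The other is repeated folding by absolute values, used for neural networks in [13] and applied to their Betti numbers in [7]. The folds are made at rapidly decreasing scales, in the spirit of the deformed cubes of [12].

**THEOREM 10.** *Let $k\ge1$ and $n\ge7k+4$. There are a lower triangular $M\in\mathrm P_0$ of order $n$ and a vector $q$ such that*

$$b_k(\mathrm{SOL}(q,M))\ge2^{\,n-4k-4}\binom{n-3k-4}{k}. \tag{4}$$

*For all sufficiently large $n$, a suitable choice of $k$ makes the right-hand side larger than $2.1^n$.*

*Proof.* Put $m=n-2k-3$. Let

$$\Delta=\{t\in\mathbb R^{2k}\mid\ell_j(t)\ge0,\ 1\le j\le m\}$$

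be a simple polytope with $m$ facets that is dual to the cyclic polytope. Translate it into the open positive orthant, and scale the affine functions $\ell_j$ so that $\sum_j\ell_j\equiv1$. For $0\le\epsilon\le\frac12$ define

$$W_\epsilon:=\{(t,y)\in\mathbb R^{2k}\times\mathbb R^m\mid\ |y_j|=\ell_j(t)+\epsilon y_{j+1},\ 1\le j\le m\},$$

where $y_{m+1}=0$. Summing the equations gives $\|y\|_1\le2$, and hence $\ell_j(t)\ge-2\epsilon$. The sets $W_\epsilon$ are thus uniformly bounded, and $t>0$ on $W_\epsilon$ when $\epsilon$ is small.

We first realize $W_\epsilon$, for small $\epsilon>0$, by a complementarity problem. Take the $n$ variables $t,\tau,g_1,\dots,g_m,\zeta_1,\zeta_2$, and define affine functions of them by

$$y_1:=\tau-2,\qquad y_{j+1}:=\epsilon^{-1}\bigl(2g_j-y_j-\ell_j(t)\bigr)\quad(1\le j\le m).$$

Let the functions complementary to $t$ and $\tau$ be $0$. Let the function complementary to $g_j$ be $g_j-y_j$, and let those complementary to $\zeta_1,\zeta_2$ be $y_{m+1},-y_{m+1}$. The matrix is lower triangular with diagonal entries $0$ and $1$, so it lies in $\mathrm P_0$.

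The condition on $g_j$ says that $g_j=\max\{y_j,0\}$, that is, $2g_j-y_j=|y_j|$. The last two conditions say that $y_{m+1}=0$ and leave $\zeta\ge0$ arbitrary. The inequalities $t\ge0$ and $\tau\ge0$ hold throughout $W_\epsilon$. So the solution set is homeomorphic to $W_\epsilon\times\mathbb R^2_+$.

We next show that $W_\epsilon$ is homotopy equivalent to $W_0$ for small $\epsilon$. Cover $W_\epsilon$ by the polytopes

$$W_\epsilon\cap\{s_jy_j\ge0\text{ for all }j\},\qquad s\in\{\pm1\}^m.$$

Consider a nonempty family of sign vectors. Let $s$ be one of them, and let $J$ be the set of coordinates in which they do not all agree. The corresponding polytopes intersect in the part of $W_\epsilon$ where $y_J=0$ and $s_jy_j\ge0$ for all $j$.

If the facets of $\Delta$ indexed by $J$ have no common point, this intersection is empty for $\epsilon=0$, and by compactness also for small $\epsilon$. Otherwise choose a vertex on these facets, and let $J'\supset J$ index the $2k$ facets through it. The square linear system

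$$y_{J'}=0,\qquad s_jy_j=\ell_j(t)+\epsilon y_{j+1}\quad(1\le j\le m)$$

is nonsingular at $\epsilon=0$, where its solution has $s_jy_j>0$ for $j\notin J'$. Both properties persist for small $\epsilon$, so the intersection is nonempty. The nerve of the cover is therefore the same for all small $\epsilon\ge0$. A finite union of polytopes is homotopy equivalent to its nerve [2], and the assertion follows.

It remains to estimate $b_k(W_0)$. The substitution $y_j=u_j|u_j|$ identifies $W_0$ with

$$N:=\{(t,u)\mid u_j^2=\ell_j(t),\ 1\le j\le m\}.$$

This is a compact smooth manifold of dimension $2k$, because the $\ell_j$ that vanish at a point of $\Delta$ have independent gradients. Let $\varphi(t)$ be a linear function that is nonconstant on every edge of $\Delta$, and regard it as a function on $N$.

If $t$ lies in the relative interior of a face of positive dimension, then moving $t$ within that face shows that $(t,u)$ is not critical. Over a vertex with facet set $J'$ there are $2^{m-2k}$ points of $N$. At each of them the $u_j$ with $j\in J'$ are local coordinates, and

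$$\varphi=\text{const}+\sum_{j\in J'}c_ju_j^2,\qquad c_j\ne0.$$

The number of negative $c_j$ is the number of edges along which $\varphi$ decreases from the vertex. So $\varphi$ is a Morse function with $2^{m-2k}h_i$ critical points of index $i$, where $(h_i)$ is the $h$-vector of the cyclic polytope. By [15, Chapter 8],

$$h_k=\binom{m-k-1}{k},\qquad h_{k-1}=h_{k+1}=\frac{k}{m-k-1}\,h_k.$$

Since $m-k-1=n-3k-4\ge4k$, the Morse inequalities give

$$b_k(N)\ge2^{m-2k}(h_k-h_{k-1}-h_{k+1})\ge2^{m-2k-1}h_k,$$

which is (4).

Finally take $k=\lfloor(n-4)/23\rfloor$. The right-hand side of (4) is at least

$$2^{19k}\binom{20k}{k}\ge\frac{1}{20k+1}\left(2^{19}\cdot\frac{20^{20}}{19^{19}}\right)^k.$$

The last assertion follows from $20^{20}/19^{19}>52$ and $52\cdot2^{19}>2.1^{23}$. ∎

## 5. CONCLUSIONS

For $n\ge2$, the possible numbers of components of a solution set are exactly $0,1,\dots,2^{n-2}$, both for $\mathrm P_0$-matrices and for the larger class of matrices whose solution sets are connected for almost every $q$. Within $\mathrm P_0$, reduced homology in degree $k$ first appears at order $2k+3$. The $2\times2$ inclusion $\mathrm P_0\subset\mathrm P_c$ follows from the first case of either result.

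Two questions are left open. Our proof of part 1 of Theorem 9 uses the $\mathrm P_0$ property through Lemma 8, and we do not know whether its conclusion holds throughout $\mathrm E_0^f$ when $k\ge1$. Theorem 10 is only a lower bound, and we have not determined the largest value of $b_k$ over $\mathrm P_0$ problems of order $n$ when $k\ge1$ and $n\ge 2k+3$.
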